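\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent{\it #1.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\mc}{\mathcal}

\title{A duopoly preemption game with two investment choices: a short proof and a correction of the equilibrium theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits the duopoly game of Dahl and Stokkereit, with geometric Brownian demand, in the parameter range where the follower's investment region can be disconnected. Their theorem excludes pure symmetric subgame perfect equilibria and displays an asymmetric one. We prove the first assertion as stated. The second is false as printed: its investment sets compare investing only with waiting for a single demand level, and one firm has a profitable deviation. We prove a corrected version, in which the comparison is with waiting for either of two levels, the strategies depend on current demand, and their paths need only be measurable. The proof uses optional stopping and an elementary fact about chords, and one inequality gives the best reply property of both firms.
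\end{abstract}

\noindent{\bf Keywords:} Preemption, timing game, subgame perfect equilibrium, optimal stopping.

\section{Introduction}

This paper gives a short proof of the main result of Dahl and Stokkereit \cite[Theorem 4.1]{DS}, after a correction which turns out to be necessary. In their game, two firms decide when to adopt one of two risky technologies. The leader earns a temporary monopoly benefit, while the follower learns from the leader and may copy at a discount. They assume that the discount is large enough to disconnect the follower's investment region, and that the benefit is large enough to create two intervals of demand where leading is better than following. The theorem asserts that no pure symmetric subgame perfect equilibrium exists, and that a certain asymmetric pair of strategies is an equilibrium. In this pair, both firms preempt on the two intervals. Elsewhere one firm waits, and the other invests on sets $B_1,B_2,B_3$.

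The proof in \cite{DS} describes these sets as the levels at which investing is at least as good as waiting. Their formal definition, however, only considers waiting for one fixed level. Proposition~\ref{prop:false} shows that, with this definition, the pair fails to be an equilibrium for every choice of parameters covered by the theorem. So the second assertion cannot be proved literally.

Theorem~\ref{thm:main} proves the first assertion unchanged, and the second with sets that fit the verbal description. It keeps the assumption on the discount and needs none on the size of the monopoly benefit. Two further adjustments are needed for the displayed formulas to be strategies at all: we read them as functions of current demand, and we drop the requirement of smooth paths. See Remarks~\ref{rem:class} and~\ref{rem:compare}.

\subsection{Literature overview}

The investment intensities which make a rival indifferent are due to Fudenberg and Tirole~\cite{FT}. Stochastic versions are given by Thijssen et al.~\cite{THK} and by Riedel and Steg~\cite{RS}. The latter paper also points out that differentiable intensities are too much to ask for in stochastic models.

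The closest complete arguments we know are those of Steg. In \cite{Steg18}, equilibrium is reduced to one firm's stopping problem, constrained by the preemption region. We use the same reduction. The results of \cite{Steg18} do not apply directly, because under its assumptions no firm invests while it has a strict second mover advantage. General symmetric timing games are treated in \cite{Steg15}, which constructs equilibria in pure and in mixed strategies using the general theory of optimal stopping and the Snell envelope. Our proof needs none of that theory. It uses no existence theorem for optimal stopping times, no regularity of a value function for the game, and no smooth pasting for the leader.

The geometric idea which replaces these tools is classical. Dividing the reward by a harmonic function is the method of Beibel and Lerche~\cite{BL}. The link with concave majorants goes back to Dynkin and is developed by Dayanik and Karatzas~\cite{DK}. Christensen and Irle~\cite{CI} characterize stopping points by harmonic functions touching the reward, and De Angelis et al.~\cite{DFM} use such geometry in nonzero-sum stopping games. Lemma~\ref{lem:stop} is a special case of this theory, and we prove it from scratch.

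The idea of ruling out symmetry by starting from high demand is taken from \cite{DS}. We replace the case distinction made there by a single deviation. For the asymmetric equilibrium, the optimality of the leader's rule is asserted in \cite{DS} without proof, and this is the step that needs the correction.

\subsection{Structure of the paper}

Sections~\ref{sec:model} and~\ref{sec:payoff} recall the model and its payoff functions. Section~\ref{sec:def} sets up the game, Section~\ref{sec:thm} proves the theorem, and Section~\ref{sec:false} shows why the correction is needed. Section~\ref{sec:concl} concludes.

\section{The model}
\label{sec:model}

Demand is a geometric Brownian motion $Z$ on $(0,\infty)$, with drift $\mu\ge0$, volatility $\sigma>0$ and augmented natural filtration $(\mc F_t)$. The interest rate is $r>\mu$. Each firm may invest once, in one of two technologies. A technology yields the profit flow $\pi_lZ$ or $\pi_hZ$ with equal probabilities, where $0<\pi_l<\pi_h$. The leader pays $\mc I>0$ and earns an additional flow $\xi Z$, $\xi>0$, until the follower invests. The follower sees the leader's outcome. It can copy for $(1-\theta)\mc I$, where $0<\theta<1$, or try the other technology for $\mc I$.

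We write $E_z$ for expectation given $Z_0=z$, and $T_D=\inf\{u\ge0:Z_u\in D\}$. Discounted payoffs at time $\infty$ are zero. Let $\beta<0$ and $\gamma>1$ be the roots of $\frac12\sigma^2k(k-1)+\mu k=r$. A function $h(z)=c_1z^\gamma+c_2z^\beta$ is called \emph{harmonic}. For such a function, $e^{-ru}h(Z_u)$ is a martingale. If the stopping time $\tau$ is at most the exit time from an open interval $U\ni z$, and $h$ is bounded below on $U$, then
\begin{equation}
\label{eq:os}
E_z[e^{-r\tau}h(Z_\tau)]\le h(z),\quad\text{with equality if $h$ is bounded on $U$.}
\end{equation}
This is optional stopping at $\tau\wedge n$, followed by Fatou's lemma or bounded convergence.

\section{The payoff functions}
\label{sec:payoff}

The game is defined by three functions of the demand at the first investment: the Cournot payoff $C$, the follower's payoff $F$ and the leader's payoff $L$.

\subsection{The Cournot case and the follower's payoff}

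Let $a_l=\pi_l/(r-\mu)$, $a_h=\pi_h/(r-\mu)$ and $\bar a=(a_l+a_h)/2$. Simultaneous investment pays $C(z)=\bar az-\mc I$. The follower gets $F=(F_l+F_h)/2$, where
\[
F_k(z)=\sup_\tau E_z\big[e^{-r\tau}\max\{a_kZ_\tau-(1-\theta)\mc I,\ C(Z_\tau)\}\big],\qquad k=l,h.
\]
As in \cite[Section 4.2]{DS}, we assume throughout that
\begin{equation}
\label{eq:assume}
(\bar a/a_l)^{\gamma/(\gamma-1)}<1/(1-\theta),
\end{equation}
which holds for $\theta$ close to $1$. This is the dichotomous case of D\'ecamps et al.~\cite{DMV}: there are thresholds $0<z_H<z_1\le z_2<z_3$ such that the follower invests at time $T_{D_k}$, with
\[
D_l=[z_1,z_2]\cup[z_3,\infty),\qquad D_h=[z_H,\infty),
\]
and $F_l=C$ on $[z_3,\infty)$. This behavior of the follower is part of the data of the game.

\subsection{The leader's payoff}

The leader gets $L=C+\frac\xi2(m_l+m_h)$, where
\begin{equation}
\label{eq:m}
m_k(z)=E_z\Big[\int_0^{T_{D_k}}e^{-ru}Z_u\,du\Big]
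=\frac{z-E_z[e^{-rT_{D_k}}Z_{T_{D_k}}]}{r-\mu}.
\end{equation}
On each interval of the complement of $D_k$, the last expectation is, by \eqref{eq:os}, a harmonic function which equals $z$ at the endpoints belonging to $D_k$. Hence $m_k$ is continuous. It vanishes on $D_k$, and $0\le m_k(z)\le z/(r-\mu)$.

\subsection{Combining the expressions}

Each $F_k$ is a supremum of convex functions and satisfies $0<F_k(z)\le a_hz$, so it is continuous. Taking $\tau=0$ gives $F_l\ge C$ and $F_h>C$. The proof of the theorem uses only the following facts:
\begin{enumerate}
\item[(P1)] $C$, $L$ and $F$ are continuous and bounded in absolute value by a multiple of $1+z$.
\item[(P2)] $-\mc I\le C\le L$ and $C<F$ everywhere, and $C(z)\to\infty$ as $z\to\infty$.
\item[(P3)] $L=C$ on $[z_3,\infty)$.
\end{enumerate}

\section{The stochastic game}

\subsection{Defining the game}
\label{sec:def}

A strategy of firm $i$ in the subgame starting at time $t$ is a progressively measurable process $\alpha_i^t(u)\in[0,1]$, $u\ge t$, called its intensity. Following \cite{DS}, we call these strategies pure. Put $\tau_i=\inf\{u\ge t:\alpha_i^t(u)>0\}$ and $\tau=\tau_1\wedge\tau_2$. Firm $i$, with rival $j$, has the value
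\[
V_i=E[e^{-r(\tau-t)}W_i\mid\mc F_t].
\]
Here $W_i=L$ if $\tau_i<\tau_j$ and $W_i=F$ if $\tau_i>\tau_j$, with all functions evaluated at $Z_\tau$. If $\tau_i=\tau_j<\infty$, let $a=\alpha_i^t(\tau)$ and $b=\alpha_j^t(\tau)$. Then
\begin{equation}
\label{eq:tie}
W_i=\frac{a(1-b)L+b(1-a)F+abC}{a+b-ab}\qquad\text{if }a+b>0,
\end{equation}
and $W_i=\lambda L+(1-\lambda)F$ if $a=b=0$. The weight $\lambda\in[0,1]$ may be given by any measurable rule which yields $\lambda=\frac12$ when the two intensity paths coincide. In all cases $W_i$ is a convex combination of $L$, $F$ and $C$.

A pair of families $(\alpha_1^t,\alpha_2^t)_{t\ge0}$ is a subgame perfect equilibrium if, for every $t$, neither firm can raise its value with positive probability by changing its own strategy. It is symmetric if $\alpha_1^t=\alpha_2^t$ for all $t$. The families must also be consistent across starting times. This holds trivially for strategies of the form $\alpha^t(u)=f(Z_u)$, and our nonexistence proof does not use it.

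\begin{remark}
\label{rem:class}\rm
In \cite{DS}, paths must be RCLL and right differentiable, with a positive derivative at $\tau_i$ if they vanish there, and $\lambda$ is a ratio of derivatives. The equilibrium strategies proposed in \cite{DS} do not meet these requirements, since they are built from indicators and smooth functions of a Brownian path. Our larger class weakens neither conclusion. The equilibrium below withstands all measurable deviations, and the nonexistence proof is also valid within the smaller class.
\end{remark}

\subsection{The equilibrium theorem}
\label{sec:thm}

Let $A=\{z:L(z)>F(z)\}$, and let $\bar A$ be its closure in $(0,\infty)$. Define
\[
p=\frac{L-F}{L-C}\ \text{ on }A,\qquad p=0\ \text{ elsewhere}.
\]
By (P2), $0<p<1$ on $A$. Let $B$ be the set of all $y\notin\bar A$ such that
\begin{equation}
\label{eq:B}
L(y)\ge E_y\big[e^{-rT_{\{a,b\}}}L(Z_{T_{\{a,b\}}})\big]
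\quad\text{whenever }0<a<y<b,\ [a,b]\cap\bar A=\emptyset .
\end{equation}
We write $\chi$ for indicator functions.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:assume} and let $\xi>0$. The game of Section~\ref{sec:def} has no pure symmetric subgame perfect equilibrium. With $B$ defined by \eqref{eq:B} and $i\ne j$, the strategies
\begin{equation}
\label{eq:eq}
\alpha_i^t(u)=p(Z_u)+\chi_B(Z_u),\qquad\alpha_j^t(u)=p(Z_u)
\end{equation}
form a subgame perfect equilibrium.
\end{theorem}

\begin{remark}
\label{rem:compare}\rm
In the setting of \cite{DS}, $A$ consists of two intervals $A_1$ and $A_2$. The parts of $B$ below, between and above them replace $B_1$, $B_2$ and $B_3$, and \eqref{eq:eq} then has the five regimes displayed in \cite{DS}. We select the regime by current demand, as the discussion after the theorem in \cite{DS} does. The display itself uses first passage times. Taken literally, it gives negative intensities when demand enters $A_1$ and then falls below it.
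\end{remark}

The following lemma solves the stopping problem of firm $i$.

\begin{lemma}
\label{lem:stop}
The set $S=B\cup\bar A$ is closed. Let $J$ be a component of $(0,\infty)\setminus\bar A$ and let $z\in J$. There is a harmonic function $h$ with $h\ge L$ on $J$ such that, for all stopping times $\tau\le T_{\bar A}$,
\begin{equation}
\label{eq:key}
E_z[e^{-r\tau}L(Z_\tau)]\le h(z)=E_z[e^{-rT_S}L(Z_{T_S})].
\end{equation}
\end{lemma}

\begin{proof}
Use the increasing change of variable $y\mapsto x\in(0,1)$ and the function $g$ given by
\[
x=\frac{y^\gamma}{y^\gamma+y^\beta},\qquad g(x)=\frac{L(y)}{y^\gamma+y^\beta}.
\]
By (P1), $g$ extends continuously to $[0,1]$ with $g(0)=g(1)=0$. The same transformation turns $c_1y^\gamma+c_2y^\beta$ into the line $c_1x+c_2(1-x)$.

By \eqref{eq:os}, the right side of \eqref{eq:B} is the harmonic function that agrees with $L$ at $a$ and $b$, so it turns into a chord of $g$. Let $[c,d]$ be the closure of the image of $J$. Call $x\in[c,d]$ \emph{good} if $g(x)$ lies on or above every chord of $g$ over a subinterval of $[c,d]$ containing $x$. By continuity of $g$, the good points are $c$, $d$ and the images of the points of $B\cap J$. Lying strictly below a chord is an open condition. Hence the good points form a closed set, and $S$ is closed.

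Let $x_0$ be the image of $z$, and let $x_-\le x_0\le x_+$ be the nearest good points on either side. We claim that some line $\ell$ satisfies $\ell\ge g$ on $[c,d]$, with equality at $x_-$ and $x_+$.
\begin{itemize}
\item If $x_0$ is good, every chord ending at $x_0$ has at least the slope of every chord starting at $x_0$. Take the line through $(x_0,g(x_0))$ with a slope between these two families.
\item Otherwise, let $\ell$ agree with $g$ at $x_-$ and $x_+$. If $g(x)>\ell(x)$ for some $x\in[c,x_-)$, the chord over $[x,x_+]$ passes strictly above $g(x_-)$, although $x_-$ is good. So $g\le\ell$ on $[c,x_-]$, and likewise on $[x_+,d]$. A maximizer of $g-\ell$ on $[c,d]$ is good, so it lies in one of these two intervals. Hence $g\le\ell$ on $[c,d]$.
\end{itemize}

Let $h$ be the harmonic function corresponding to $\ell$. Then $h\ge L\ge-\mc I$ on $J$, and \eqref{eq:os} gives the inequality in \eqref{eq:key}. If $x_0$ is good, then $T_S=0$ and the equality is immediate. Otherwise $T_S$ is the exit time from the interval corresponding to $(x_-,x_+)$, and $h=L$ at the point of exit. Moreover, $h$ is bounded on this interval, because $x_-=0$ forces $c_2=0$ and $x_+=1$ forces $c_1=0$. So \eqref{eq:os} gives the equality as well.
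\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take the two assertions in turn.
\begin{enumerate}
\item \emph{No equilibrium is symmetric.}

Fix $t>0$ and suppose that $(\alpha,\alpha)$ is an equilibrium of the subgame starting at $t$. Let $G=\{\tau<\infty,\ Z_\tau\ge z_3\}$. On $G$ we have $L=C<F$ at $Z_\tau$, and identical strategies give $F$ a weight of at most $\frac12$. So $W_1<F(Z_\tau)$ on $G$. The process
\[
\alpha'(u)=\alpha(u)\,\chi_{\{\tau\le u,\ Z_\tau<z_3\}}
\]
is a strategy. Its path is zero on $G$ and equals that of $\alpha$ off $G$. By switching to $\alpha'$, firm 1 gets $F(Z_\tau)$ on $G$ and its old payoff off $G$. Hence $P(G)=0$, and
\[
V_1\le K:=\sup_{z<z_3}\max\{L(z),F(z)\}<\infty .
\]
The constant strategy $1$ earns a convex combination of $L(Z_t)$ and $C(Z_t)$, which is at least $C(Z_t)$. Thus $C(Z_t)\le K$ almost surely. This is impossible, since $Z_t$ is lognormal and $C(z)\to\infty$.

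\item \emph{The pair \eqref{eq:eq} is an equilibrium.}

Condition on $\mc F_t$ and reset the clock, so that the subgame starts at time $0$ from some level $z$. Write $T=T_{\bar A}$. After reaching a level, $Z$ immediately visits both sides of it, so $T_A=T$ almost surely. Therefore \eqref{eq:eq} gives $\tau_j=T$ and $\tau_i=T_S\le T$.

Suppose that a firm's rival follows \eqref{eq:eq} and that the game ends at time $T<\infty$. Then the firm gets $F(Z_T)$, whatever its own strategy. Only a tie needs checking, and the rival's intensity is then $b=p(Z_T)$. If $Z_T\in A$, we have $(1-b)L+bC=F$, so \eqref{eq:tie} equals $F$. If $Z_T\in\bar A\setminus A$, then $L=F$, and $C$ has weight zero because $b=0$.

This settles the case $z\in\bar A$, where $T=0$. Let $z\notin\bar A$. Then $L\le F$ along the path up to time $T$, with equality at $T$.

\emph{Firm $i$.} Whatever it does, the game ends at some $\tau\le T$ and $W_i=L(Z_\tau)$. By \eqref{eq:key}, $\tau=T_S$ is optimal.

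\emph{Firm $j$.} Under \eqref{eq:eq} it receives $F(Z_{T_S})$ at time $T_S$. Whatever it does, the game ends at some $\tau\le T_S$. It gets $L(Z_\tau)$ if $\tau<T_S$, and at most $F(Z_\tau)$ if $\tau=T_S$. In both cases
\[
e^{-r\tau}W_j\le e^{-r\tau}L(Z_\tau)+e^{-rT_S}(F-L)(Z_{T_S}).
\]
Taking expectations and using \eqref{eq:key} gives $V_j\le E_z[e^{-rT_S}F(Z_{T_S})]$, which is the value under \eqref{eq:eq}.
\end{enumerate}
\end{proof}

\subsection{Why the correction is needed}
\label{sec:false}

Nothing in this section is used in the proof above. Suppose that $A\ne\emptyset$. This holds for large $\xi$ and is implied by the hypotheses of \cite{DS}. Let $q=\sup A$, so that $q<z_3$ by (P1)--(P3). The third investment set of \cite{DS} is
\begin{equation}
\label{eq:B3}
B_3=\big\{y\ge q:\ L(y)\ge E_y[e^{-rT_{\{z\}}}]\,L(z)\text{ for all }z\ge q\big\}.
\end{equation}
In a subgame starting above $q$, the strategies of \cite{DS} are $\alpha_i=\chi_{B_3}(Z)$ and $\alpha_j=0$ at least until demand falls to $q$. This is so under both readings mentioned in Remark~\ref{rem:compare}.

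\begin{proposition}
\label{prop:false}
Assume \eqref{eq:assume} and $A\ne\emptyset$. No pair of strategies of the form just described is a subgame perfect equilibrium.
\end{proposition}

\begin{proof}
On $[z_3,\infty)$ we have $L=C=F_l>0$, so $w(z)=z^{-\beta}L(z)$ increases strictly to infinity there. Let $y_1$ maximize $w$ on $[q,z_3]$, and define $y_0\ge z_3$ by $w(y_0)=w(y_1)$.
\begin{enumerate}
\item \emph{Every $y\ge y_0$ belongs to $B_3$.}

By \eqref{eq:os}, the expectation in \eqref{eq:B3} is $(y/z)^\beta$ for $z\le y$ and $(y/z)^\gamma$ for $z\ge y$. For $q\le z\le y$ the required inequality is $w(y)\ge w(z)$, which holds by the choice of $y_0$. For $z\ge y$ it is $F_l(y)\ge(y/z)^\gamma C(z)$, which holds because the follower may wait for the level $z$.

\item \emph{The level $y_0$ does not belong to $B$.}

Otherwise Lemma~\ref{lem:stop} gives $h(z)=c_1z^\gamma+c_2z^\beta$ with $h\ge L$ on $[q,\infty)$ and $h(y_0)=L(y_0)$.

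Suppose that $y_0>z_3$. Since $z^{-\beta}h(z)\ge w(z)\to\infty$, we have $c_1>0$, so $z^{-\beta}h(z)$ is strictly increasing. Then $w(y_1)\le y_1^{-\beta}h(y_1)<y_0^{-\beta}h(y_0)=w(y_0)$, a contradiction.

Suppose that $y_0=z_3$. By \eqref{eq:m}, on $[z_2,z_3]$ we have
\[
(r-\mu)m_l(z)=z-d_1z^\gamma-d_2z^\beta,
\]
where $d_1z^{\gamma-1}+d_2z^{\beta-1}$ equals $1$ at both endpoints. This forces $d_1,d_2>0$, as the latter function would otherwise be nonpositive or strictly monotone. So $m_l$ is strictly concave on $[z_2,z_3]$ and vanishes at the endpoints, whence
\begin{equation}
\label{eq:kink}
m_l'(z_2+)>0>m_l'(z_3-).
\end{equation}
But $h-C\ge\frac\xi2m_l\ge0$ near $z_3$, with equality at $z_3$. The smooth function $h-C$ therefore has derivative zero at $z_3$, which contradicts \eqref{eq:kink}.

\item \emph{Firm $i$ has a profitable deviation.}

By part 2, the inequality in \eqref{eq:B} fails at $y_0$ for some $a,b$ with $q<a<y_0<b$. By continuity it fails, with the same $a$ and $b$, on an interval $[y_0,y_0+\varepsilon)$. For $t>0$, the demand $Z_t$ lies in this interval with positive probability. By part 1, firm $i$ then invests at once and gets $L(Z_t)$. It does strictly better by using intensity $0$ until demand leaves $(a,b)$, and intensity $1$ from then on. This deviation also meets the path requirements of \cite{DS}.
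\end{enumerate}
\end{proof}

The time in \eqref{eq:B3} is called an expected hitting time in \cite{DS}. Replacing $T_{\{z\}}$ by its mean does not help. By Jensen's inequality this can only lower the discount factor, and $L(y)>0$ for $y\ge y_0$, so part 1 remains true.

Finally, the argument used at $z_3$ also applies at $z_2$, where $L=C<F$. It shows that $z_2\notin S$. Hence, in the equilibrium \eqref{eq:eq}, neither firm invests while demand is near $z_2$. The region of inaction between $A_1$ and $A_2$, which \cite{DS} describes as a possibility, is therefore always present in this equilibrium.

\section{Conclusion}
\label{sec:concl}

Under \eqref{eq:assume}, the game of Dahl and Stokkereit has no pure symmetric subgame perfect equilibrium. Their asymmetric pair is not an equilibrium as printed. It becomes one, in measurable strategies depending on current demand, when the leader compares investing with waiting for either of two levels. Outside the preemption region, the best reply property of both firms then follows from the single inequality \eqref{eq:key}.

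\end{document}
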